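\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\TV}{TV}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Large Deviations of Linear Eigenvalue Statistics of Gaussian Random Band Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
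Let $M$ be the $n\times n$ real symmetric Gaussian band matrix of bandwidth $b_n$, whose entries in the band have variance $1/b_n$ off the diagonal and $2/b_n$ on it. We prove that the empirical eigenvalue distribution of $M$ satisfies a full large deviation principle at speed $nb_n$ whenever $b_n\to\infty$ and $b_n/n\to0$. The rate function does not depend on the growth of $b_n$. It is a quadratic energy minus an entropy, and the entropy is given by an explicit concave variational problem for a family of subharmonic functions. The large deviations of bounded continuous linear eigenvalue statistics and of eigenvalue counts follow. For every fixed bandwidth we also find the limiting logarithmic Laplace transform of linear statistics with continuous test functions of bounded variation.
\end{abstract}

\noindent\textbf{Keywords:} Band random matrix, large deviation principle, linear eigenvalue statistics, matrix polynomial, relative entropy, Toda lattice.

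\section{Introduction:}

Random band matrices go back to Wigner's work on nuclear spectra \cite{W}, and they have become a standard model of a disordered wire \cite{CMI,FM}. Suppose that the bandwidth satisfies $1\ll b_n\ll n$, that is, $b_n\to\infty$ and $b_n/n\to0$. Two of the three classical limit theorems are then known for the spectrum. The law of large numbers is the semicircle law of Molchanov, Pastur and Khorunzhii \cite{MPK}. The central limit theorem says that smooth linear eigenvalue statistics have Gaussian fluctuations of size $\sqrt{n/b_n}$. It was proved for $b_n\gg\sqrt n$ by Li and Soshnikov \cite{LS} and by Jana, Saha and Soshnikov \cite{JSS}, and in the whole range by Shcherbina \cite{Sh}. This article concerns the third theorem, the large deviation principle (LDP).

The LDP is understood at the two extremes of the bandwidth. For the full Gaussian ensembles, Ben Arous and Guionnet \cite{BG} derived it from the joint density of the eigenvalues, and found Voiculescu's free entropy in the rate function. Tridiagonal matrices are Lax matrices of the Toda lattice. Their free energy was found by Spohn \cite{Sp} and their LDP by Guionnet and Memin \cite{GM}, through a comparison with the Dumitriu--Edelman models \cite{DE}. Recently Grava, Guionnet, Kozlowski and Little \cite{GGKL} obtained an LDP for the periodic Toda chain directly from separation of variables. Their work is the closest in spirit to ours.

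Much less is known in between, where there is no orthogonal invariance and no usable eigenvalue density. Concentration of measure \cite{GZ} bounds the probability of a macroscopic deviation by $e^{-cnb_n}$. For bandwidths proportional to $n$, Guionnet \cite{G} proved a large deviation upper bound. Rider and Valk\'o \cite{RV} computed the eigenvalue densities of some special block tridiagonal models, which do not include the usual band matrix. For a fixed bandwidth, subadditivity gives an LDP, but it neither identifies the rate function nor shows that it has a limit as the bandwidth grows. To our knowledge, even the existence of an LDP for $1\ll b_n\ll n$ was open.

We prove the LDP in this whole range for the Gaussian case of the model of \cite{LS,JSS}, and we identify the rate function. The proof rests on two exact changes of variables. The first replaces the band matrix by the inverse of the corner block of its resolvent, which is a matrix polynomial. The second replaces this polynomial by the zeros of its nested principal minors, together with one residue for each zero. All Vandermonde factors cancel. What remains is a gas with $b_n$ species of particles in the plane, in which the weight of a particle is essentially a gap between two Lyapunov exponents.

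Several ingredients have a history. The first change of variables starts from the block Householder reduction \cite{BV} and uses a determinant identity that appears in \cite[Proposition 3.4]{RV}. The zeros of the minors are analogues of the ``chop'' integrals of Deift, Li, Nanda and Tomei \cite{DLNT}. Coordinates made of zeros and residues are familiar from the Gelfand--Tsetlin theory of Yangians and from monopole spaces \cite{GKLO}. We prove the identities we need directly. The Gaussian law, the diagonal variance and the sharp edge of the band are all used, and bandwidths proportional to $n$ are not covered.

The model is as follows. For $n>2b$ let $d_n(j,k)=\min\{|j-k|,n-|j-k|\}$, and let $M=(m_{jk})$ be the real symmetric $n\times n$ matrix
\begin{equation}\label{model}
m_{jk}=m_{kj}=\begin{cases} b^{-1/2}w_{jk}&\text{if } d_n(j,k)\le b,\\ 0&\text{otherwise,}\end{cases}
\end{equation}
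where the $w_{jk}$, $j\le k$, are independent centred Gaussian variables of variance $1$ for $j<k$ and $2$ for $j=k$. We write $J_n$ for the non-periodic version, in which $d_n(j,k)$ is replaced by $|j-k|$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $M$, the empirical distribution and the linear eigenvalue statistic are
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{\lambda_i},\qquad \CN_n(\phi)=\sum_{i=1}^n\phi(\lambda_i).
\]

\section{Main Results:}

Put $\br z=(1+|z|^2)^{1/2}$, and let $\sigma(dz)=\pi^{-1}\br z^{-4}d^2z$ be the uniform probability measure on the Riemann sphere. A \emph{potential of mass $m$} is a function
\[
\Psi(z)=h+\int_\C\log\frac{|z-w|}{\br w}\,\rho(dw),
\]
where $h\in\R$ and $\rho$ is a positive measure of mass $|\rho|=m$, invariant under complex conjugation. Then $\rho=\Delta\Psi/2\pi$ and $h=\int\Psi\,d\sigma$. If $\mu$ is a probability measure on $\R$ with finite second moment, then $U_\mu(z)=\int\log|z-x|\,\mu(dx)$ is a potential of mass one.

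A \emph{profile over $\mu$} is a family of potentials $\Psi(t)=\Psi(t,\cdot)$, $0\le t<1$, with data $h(t)$ and $\rho(t)$, such that
\begin{enumerate}[(a)]
\item $\Psi(0)=U_\mu$, the mass of $\Psi(t)$ is $1-t$, and $\int_0^1h(t)\,dt>-\infty$;
\item for almost every $z$, the function $t\mapsto\Psi(t,z)$ is concave and nonincreasing.
\end{enumerate}
A profile defines two positive measures on $(0,1)\times\C$,
\[
\varrho=\frac1{2\pi}\Delta_z\Psi=dt\,\rho(t)(dz),\qquad \ell=-\partial_t^2\Psi=\ell(dt,z)\,d^2z .
\]
Let $H(\rho\,|\,\lambda)=\int\log(d\rho/d\lambda)\,d\rho$ if $\rho\ll\lambda$, and $H(\rho\,|\,\lambda)=+\infty$ otherwise. Define
\begin{align}
\CS(\Psi)&=\int_0^1h(t)\,dt-\frac12H\big(\varrho\,\big|\,\br z^{-2}\ell\big)+\frac14\log\frac{2e}{\pi},\label{defS}\\
I(\mu)&=\frac14\int x^2\,d\mu-\sup\{\CS(\Psi):\Psi\text{ is a profile over }\mu\}.\label{defI}
\end{align}
We set $I(\mu)=+\infty$ if $\mu$ has infinite second moment or admits no profile. We show in Section \ref{sec3} that every relative entropy in this section is well defined in $(-\infty,+\infty]$.

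\begin{thm}\label{thm1}
Let $M$ be the Gaussian band matrix \eqref{model} with $b=b_n$, where $b_n\to\infty$ and $b_n/n\to0$. Then $\mu_n$ satisfies the large deviation principle in the weak topology, with speed $nb_n$ and rate function $I$. That is, for every Borel set $A$ of probability measures,
\[
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac{\log\mathbb P(\mu_n\in A)}{nb_n}\le\limsup_{n\to\infty}\frac{\log\mathbb P(\mu_n\in A)}{nb_n}\le-\inf_{\overline A}I .
\]
The function $I$ is convex and has compact level sets.
\end{thm}

\begin{cor}\label{cor1}
Under the assumptions of Theorem \ref{thm1}, let $\phi:\R\to\R$ be bounded with at most countably many discontinuities, for example the indicator of an interval. Then $\CN_n(\phi)/n$ satisfies the LDP with speed $nb_n$ and rate function $s\mapsto\inf\{I(\mu):\int\phi\,d\mu=s\}$, and
\[
\lim_{n\to\infty}\frac1{nb_n}\log\E\, e^{b_n\CN_n(\phi)}=F(\phi):=\sup_\mu\Big\{\int\phi\,d\mu-I(\mu)\Big\}.
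\]
\end{cor}

The supremum in \eqref{defI} plays for band matrices the role that free entropy plays in \cite{BG}. Informally, $-\partial_t\Psi(t,z)$ is the Lyapunov exponent of rank $tb_n$ at the energy $z$. The formal Euler--Lagrange equation is the continuous Toda equation $\Delta_zu+\partial_t^2e^u=0$ for $e^u=-\Delta_z\Psi/\partial_t^2\Psi$. We do not use these interpretations.

There is also an exact formula for each fixed $b$. A \emph{$b$-profile over $\mu$} is a sequence of potentials $\Psi_0=U_\mu,\Psi_1,\dots,\Psi_b$, with data $h_k,\rho_k$ and masses $1-k/b$, such that the functions
\begin{equation}\label{defl}
\ell_0=\Psi_0-\Psi_1,\qquad \ell_k=2\Psi_k-\Psi_{k-1}-\Psi_{k+1}\quad(1\le k\le b-1)
\end{equation}
are nonnegative almost everywhere. Let $\HH$ be the open upper half-plane and $\rho_k^+$ the restriction of $\rho_k$ to $\HH\cup\R$. Writing $dx$ for Lebesgue measure on the real axis, put
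\[
\mm_0=dx,\qquad \mm_k=8\pi\br z^{-2}\mathbf 1_\HH\,d^2z+2\br x^{-1}dx\quad(k\ge1),\qquad \zeta_b=\frac{b+1}2\log\frac{2\pi}b-\frac12\log2 .
\]
With the same conventions as before, define
\[
\CS_b(\Psi)=\sum_{k=1}^bh_k-\sum_{k=0}^{b-1}H(\rho_k^+\,|\,e\,\ell_k\mm_k)-\zeta_b,\qquad
I_b(\mu)=\frac b4\int x^2d\mu-\sup_\Psi\CS_b(\Psi),
\]
where the supremum is over the $b$-profiles over $\mu$.

\begin{thm}\label{thm2}
Let $b\ge1$ and $n>2b$, and let $\phi$ be continuous with finite total variation $\TV(\phi)$. Put $F_b(\phi)=\sup_\mu\{\int\phi\,d\mu-I_b(\mu)\}$. Then, for the Gaussian band matrix \eqref{model},
\[
\Big|\frac1n\log\E\,e^{\CN_n(\phi)}-F_b(\phi)\Big|\le\frac{4b}n\TV(\phi).
\]
The same bound holds for $J_n$.
\end{thm}

For $b=1$ the limit is the Toda free energy studied in \cite{Sp,GM,GGKL}.

\section{Proof of Theorem \ref{thm1}:}\label{sec3}

The proof has two ingredients. The first is Theorem \ref{thm2}, which is proved in Section \ref{sec4}. The second is the convergence of the variational problems.

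\begin{prop}\label{prop1}
\begin{enumerate}[(i)]
\item There is a constant $C$ such that $b^{-1}I_b(\mu)\ge\frac18\int x^2d\mu-C$ for all $b\ge2$ and all $\mu$.
\item If $b_j\to\infty$ and $\mu^j\to\mu$, then $\liminf_j b_j^{-1}I_{b_j}(\mu^j)\ge I(\mu)$.
\item For every $\mu$ there are $\mu^b\to\mu$ with $\limsup_b b^{-1}I_b(\mu^b)\le I(\mu)$.
\end{enumerate}
\end{prop}

We first record some standard facts. For finite measures on a Polish space,
\begin{equation}\label{DV}
H(\rho\,|\,\lambda)=\sup_{f\text{ bounded continuous}}\Big\{\int(1+f)\,d\rho-\int e^f\,d\lambda\Big\}.
\end{equation}
Hence $H$ is jointly convex, subadditive and weakly lower semicontinuous, and $H(\rho\,|\,\lambda)\ge|\rho|\log(|\rho|/|\lambda|)$. It does not increase when one Markov kernel is applied to both measures. If $\lambda$ is infinite, but $\omega\lambda$ is finite for a weight $\omega>0$ with $\log\omega\in L^1(\rho)$, then
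\begin{equation}\label{weight}
H(\rho\,|\,\lambda)=H(\rho\,|\,\omega\lambda)+\int\log\omega\,d\rho\in(-\infty,+\infty].
\end{equation}

Let $q(z,w)=|z-w|/(\br z\br w)\le1$ be the chordal distance on the sphere. Put $g=-\log q$, so that $g(z,\infty)=\log\br z$, and $G\rho=\int g(\cdot,w)\rho(dw)$. A potential of mass $m$ equals
\begin{equation}\label{sph}
\Psi=h+m\log\br z-G\rho .
\end{equation}
With $\tau=\sigma+\br x^{-2}dx$ we have $\sup_w\int e^{g(z,w)/2}\tau(dz)<\infty$. Let $G_A$ be the operator with the continuous kernel $\min(g,A)$. The map $\rho\mapsto G_A\rho$ is continuous from the weak topology to the uniform norm, and Minkowski's inequality gives
\begin{equation}\label{trunc}
\lim_{A\to\infty}\ \sup_{|\rho|\le1}\|(G-G_A)\rho\|_{L^p(\tau)}=0\qquad(1\le p<\infty).
\end{equation}
So $\rho\mapsto G\rho$ is continuous into $L^p(\tau)$. An inequality between two subharmonic functions that holds almost everywhere holds everywhere. In particular, the functions $\ell_k$ of a $b$-profile are also defined and nonnegative almost everywhere on $\R$.

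We identify a $b$-profile with the profile that is linear in $t$ between the values $\Psi(k/b)=\Psi_k$. For this profile $\ell(dt,z)=\sum_{k=1}^{b-1}b\,\ell_k(z)\delta_{k/b}(dt)$. For any profile put
\[
\CD=\int_0^1(h(0)-h(t))\,dt,\qquad\Theta=1+h(0)+\CD,\qquad \vartheta(z)=1+\log\br z,\qquad\omega(t,z)=\frac{(1-t)^2}{\vartheta(z)^3}.
\]
The next lemma is proved in the Appendix.

\begin{lem}\label{lem1}
There is an absolute constant $C$ such that every profile satisfies
\[
\sup_t\int\vartheta^{1/4}d\rho(t)\le C\Theta,\qquad\int\omega\br z^{-2}\,d\ell\le C\Theta .
\]
For a $b$-profile we also have $\sum_{k=1}^{b-1}b\int_\R\omega(k/b,x)\ell_k(x)\br x^{-1}dx\le C\Theta$, and $\int\vartheta\,d\rho_k<\infty$ for all $k$.
\end{lem}

By \eqref{weight}, with the weight $\br x^{-2}$ for the term $k=0$, the functionals $\CS$ and $\CS_b$ are well defined. Moreover $\CS$ is concave, so $I$ is convex.

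\begin{proof}[Proof of Theorem \ref{thm1}:]
Proposition \ref{prop1} says that the functions $I_b/b$ are equicoercive and $\Gamma$-converge to $I$. Therefore $I$ is lower semicontinuous with compact level sets, and $b^{-1}F_b(b\phi)\to F(\phi)$ for every bounded continuous $\phi$. Let $\mathcal V$ be the space of continuous functions of bounded variation. Theorem \ref{thm2}, applied to $b_n\phi$, gives
\begin{equation}\label{laplace}
\frac1{nb_n}\log\E\,e^{b_n\CN_n(\phi)}\to F(\phi)\qquad(\phi\in\mathcal V).
\end{equation}

Let $K=\lfloor\sqrt{n/b_n}\rfloor$ and $n'=\lfloor n/K\rfloor$, and let $\mu_n'$ be the empirical distribution of $J_{n'}$ with bandwidth $b_n$. Since $n'\gg b_n$, the analogue of \eqref{laplace} holds for $\mu'_n$ at speed $n'b_n$. We have $\E\exp(\frac b8\Tr M^2)=2^{n(b+1)/2}$, and a similar bound for $J_{n'}$, so both sequences are exponentially tight. By \cite[Lemma 4.1.23]{DZ}, every subsequence has a further subsequence along which $\mu_n$ and $\mu_n'$ satisfy LDPs at their speeds, with good rate functions $I^{(1)}$ and $I^{(2)}$. It suffices to show that $I^{(1)}=I$.

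We use the duality between $\mathcal V$ and the finite signed measures. The probability measures form a closed set, on which it induces the weak topology. By Varadhan's lemma, $I^{(1)}$ and $I^{(2)}$ both have Legendre transform $F$, as does $I$. By the Fenchel--Moreau theorem, $I$ is the lower semicontinuous convex envelope of each of them. In particular $I\le I^{(1)}$.

Up to a perturbation of rank $O(Kb_n)=o(n)$, the matrix $M$ is a direct sum of $K$ independent copies of $J_{n'}$ and a zero block of size less than $K$. Fix a finite convex combination $\sum p_i\nu_i$ of probability measures. We may require a proportion $p_i+o(1)$ of the copies to have empirical distribution near $\nu_i$. This gives $I^{(1)}(\sum p_i\nu_i)\le\sum p_iI^{(2)}(\nu_i)$. As $I^{(1)}$ is lower semicontinuous, $I^{(1)}\le I$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}:]
Let $\Psi$ be a profile over $\mu$. Averaging $\Psi(t)\le U_\mu$ over small circles around $x$ gives $\mu(\{x\})\le\rho(t)(\{x\})\le1-t$ for all $t<1$. So a measure with $I(\mu)<\infty$ has no atoms, and $\nu\mapsto\int\phi\,d\nu$ is continuous at it. This is enough for the contraction principle \cite[Theorem 4.2.1 and the remarks after it]{DZ}. Varadhan's lemma gives the last statement.
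\end{proof}

\subsection{Proof of Proposition \ref{prop1} (i) and (ii):}

For a $b$-profile, let $\varrho^\R$ and $\varrho^\C$ be the restrictions of $b^{-1}\sum_{k=1}^{b-1}\delta_{k/b}\otimes\rho_k$ to real and to non-real $z$. Put $\alpha=|\varrho^\R|$, so that $|\varrho^\C|=\frac{b-1}{2b}-\alpha$, and
\[
\Lambda^\C=\sum_{k=1}^{b-1}\delta_{k/b}\otimes b\,\ell_k\br z^{-2}d^2z,\qquad\Lambda^\R=\sum_{k=1}^{b-1}\delta_{k/b}\otimes b\,\ell_k\br x^{-1}dx .
\]
Collecting the powers of $b$ in the definition of $\CS_b$, we get
\begin{equation}\label{split}
\begin{split}
\frac{\CS_b(\Psi)}b={}&\frac1b\sum_{k=1}^bh_k-\frac12H(\varrho^\C|\Lambda^\C)+\frac14\log\frac{2e}\pi\\
&-H(\varrho^\R|\Lambda^\R)-\alpha\log\Big(b\sqrt{2\pi/e}\Big)-\frac1bH(\mu\,|\,e\,\ell_0dx)+O\Big(\frac{\log b}b\Big),
\end{split}
\end{equation}
where the last term does not depend on $\Psi$.

Since $h$ is nonincreasing, the first term is at most $\int_0^1h(t)dt=h_0-\CD$. By Lemma \ref{lem1} and Jensen's inequality, for $*\in\{\R,\C\}$,
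\begin{equation}\label{Hbound}
-H(\varrho^*|\Lambda^*)\le|\varrho^*|\log\frac{C\Theta}{|\varrho^*|}+\int\log\frac1\omega\,d\varrho^*\le C\log(2\Theta).
\end{equation}
For $b\ge2$ we have $h_0-h_1\le2\CD$, so \eqref{sph} gives $\int\ell_0\br x^{-2}dx\le C\Theta$. Hence $-H(\mu\,|\,e\,\ell_0dx)\le2h_0+C\log(2\Theta)$. As $0\le h_0\le\frac12\log(1+\int x^2d\mu)$, we conclude that
\begin{equation}\label{coercive}
\frac14\int x^2d\mu-\frac{\CS_b(\Psi)}b\ge\frac18\int x^2d\mu+\frac\CD2-C .
\end{equation}
This proves (i).

For (ii), take $b_j$-profiles $\Psi^j$ over $\mu^j$ for which the left side of \eqref{coercive} converges to a finite limit. We must show that the limit is at least $I(\mu)$. The second moments and the numbers $\Theta$ are bounded. The functions $h^j(t)$ are concave and nonincreasing, with $h^j(0)-h^j(t)\le C/(1-t)$. They are therefore uniformly Lipschitz on compact subsets of $[0,1)$. Also $\|\Psi^j(s)-\Psi^j(t)\|_{L^1(\sigma)}=|h^j(s)-h^j(t)|$, and the measures $\rho^j(t)$ are tight by Lemma \ref{lem1}.

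By the Arzel\`a--Ascoli theorem, along a subsequence $\Psi^j(t)$ converges in $L^1(\sigma)$, locally uniformly in $t\in[0,1)$, to a potential $\Psi(t)$ of mass $1-t$. We have $\Psi(0)=U_\mu$. The inequalities that express concavity and monotonicity pass to the limit, and Fatou's lemma gives $\limsup\int h^jdt\le\int h\,dt$. Thus $\Psi$ is a profile over $\mu$.

The left side of \eqref{split} is bounded below, and each term on the right is bounded above. Hence $\alpha_j\log b_j$ is bounded and $\alpha_j\to0$. By Lemma \ref{lem1}, $\log\omega$ is uniformly integrable for the measures $\varrho_j^\R$ and $\varrho_j^\C$. The first inequality in \eqref{Hbound} now shows that the second line of \eqref{split} has nonpositive upper limit.

Finally, $\varrho_j^\C\to\varrho$ weakly. Along a further subsequence, $\omega\Lambda_j^\C$ converges weakly on the product of $[0,1]$ and the sphere. The limit equals $\omega\br z^{-2}\ell$ on the open set $(0,1)\times\C$, which carries $\varrho$. Lower semicontinuity and \eqref{weight} give $\liminf H(\varrho_j^\C|\Lambda_j^\C)\ge H(\varrho\,|\,\br z^{-2}\ell)$. So $\limsup\CS_{b_j}(\Psi^j)/b_j\le\CS(\Psi)$. The second moment is lower semicontinuous, and (ii) follows.\qed

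\subsection{Proof of Proposition \ref{prop1} (iii):}

Let $\Psi$ be a profile over $\mu$ with $\CS(\Psi)>-\infty$.

\medskip\noindent\textbf{Regularization.} Let $a>0$ be small and $|s|,|s'|\le a$. The function $\Psi(t,e^{-s'}(z-s))+s'$ is a profile over an affine image of $\mu$, and its value of $\CS$ is $\CS(\Psi)+O(a)$. Average it over $(s,s')\in[-a,a]^2$ and subtract $at^2$. By concavity, and because $H$ decreases in its second argument, this lowers $\CS$ by at most $Ca$. As $a\to0$, the new measure $\mu$ and its second moment converge to the old ones.

The new $\mu$ has a bounded density. The old $\varrho$ does not charge real $z$, because $\varrho\ll\ell$, so the new $\varrho$ has a Lebesgue density $f(t,z)$. The absolutely continuous part of the new $\ell$ has a density $l(t,z)\ge a$, and
\[
H(\varrho\,|\,\br z^{-2}\ell)=\iint f\log(\br z^2f/l)\,d^2z\,dt
\]
converges absolutely. By a diagonal argument, it suffices to construct, for such a regularized profile, $b$-profiles over the same $\mu$ with $\liminf\CS_b/b\ge\CS(\Psi)$.

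\medskip\noindent\textbf{Construction.} Put $\bar\Psi_0=U_\mu$. For $1\le k\le b-1$, let $\bar\Psi_k$ be the mean of $\Psi(t)$ over the cell $|bt-k|\le\frac12$, with data $\bar h_k,\bar\rho_k$. Define $\bar\ell_0,\dots,\bar\ell_{b-2}$ by \eqref{defl}. Then $\bar\ell_0\ge0$. Up to an affine function of $t$, $\Psi(t,z)$ equals $-\int(t-s)_+\ell(ds,z)$. Therefore
\begin{equation}\label{spline}
\bar\ell_k(z)=\frac1b\int\beta(bs-k)\,\ell(ds,z)\qquad(2\le k\le b-2),
\end{equation}
where $\beta$ is the threefold convolution of $\mathbf 1_{[-1/2,1/2]}$. Note that $\int\beta=1$ and that $\beta\ge\frac12$ on $[-\frac12,\frac12]$. The same formula holds for $k=1$, with the kernel replaced by $bs$ when $bs\le\frac12$. So $\bar\ell_1\ge0$.

Let $\e=b^{-9}$, and let $\kappa$ be the Markov kernel that averages with respect to $\sigma$ over the cap $q(z,\cdot)\le\e$. The cap has measure $\e^2$. The function $\kappa g(z,w)$ depends only on $q(z,w)$, so $\kappa$ commutes with $G$. It satisfies
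\begin{equation}\label{moll}
-C\e^2\le g-\kappa g\le C(\e/q)^{1/4},\qquad\kappa g\le\log(1/\e)+C .
\end{equation}
The first inequality holds because the spherical Laplacian of $g$ is bounded above. For the others, use $|g-\kappa g|\le C\e/q$ when $q\ge2\e$, and $\kappa g=\log(1/\e)+O(1)$ when $q<2\e$. We have $q(z,x)^{-1}\le\br x^2(1+|z-x|^{-1})$, so the Cauchy--Schwarz inequality gives $\sup_z\int q(z,x)^{-1/4}\mu(dx)<\infty$. Hence $\|G\mu-\kappa G\mu\|_\infty=o(b^{-2})$.

Now define $\Psi_0=U_\mu$, and define the other $\Psi_k$ by the data
\[
\rho_k=\kappa\bar\rho_k,\quad h_k=\bar h_k-(6k-4)b^{-2}\quad(1\le k\le b-1),\qquad h_b=2h_{b-1}-h_{b-2}-2 .
\]
By \eqref{sph} and \eqref{moll}, for large $b$,
\[
\ell_0\ge b^{-2},\qquad\ell_1\ge b^{-2},\qquad\ell_k=\kappa\bar\ell_k\ge ab^{-2}\quad(2\le k\le b-2),\qquad\ell_{b-1}\ge1 .
\]
So this is a $b$-profile over $\mu$.

\medskip\noindent\textbf{The entropy.} In \eqref{split} we have $\alpha=0$, $b^{-1}\sum h_k\to\int h\,dt$, and $H(\mu\,|\,e\,\ell_0dx)\le C\log b$. Moreover
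\[
H(\varrho^\C|\Lambda^\C)=\frac1b\sum_{k=1}^{b-1}H(\rho_k|\Lambda_k),\qquad\Lambda_k=\pi b^2\br z^2\ell_k\,\sigma .
\]
Since $\rho_k\le\e^{-2}\sigma$, the entropies with $k=1$ and $k=b-1$ are at most $C\log b$. In the rest of the proof, sums run over $2\le k\le b-2$.

Split $\bar\rho_k=\rho_k^<+\rho_k^>$ according to whether $\br z\le1/\e$ or not. For fixed $\theta\in(0,1)$,
\[
H(\rho_k|\Lambda_k)\le H(\kappa\rho_k^<\,|\,(1-\theta)\Lambda_k)+H(\kappa\rho_k^>\,|\,\theta\Lambda_k).
\]
The measure $\kappa\rho_k^>$ is carried by $\br z\ge1/(2\e)$, so $\kappa\rho_k^>\le4\br z^2\sigma$. The last entropy is thus at most $|\rho_k^>|\log(4/(a\theta))$, and $b^{-1}\sum|\rho_k^>|\to0$.

For the first entropy, take out the weight $\br z^2$, use that $\kappa$ does not increase $H$, and put the weight back. By \eqref{moll} with $w=\infty$,
\[
H(\kappa\rho_k^<|\Lambda_k)\le H\big(\rho_k^<\,\big|\,b^2\bar\ell_k\br z^{-2}d^2z\big)+C\int\min(1,\e\br z)^{1/4}\,d\bar\rho_k .
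\]
The mean over $k$ of the last term tends to zero by dominated convergence. Let $l_k(z)$ be the mean of $l(t,z)$ over the $k$th cell. Jensen's inequality in each cell gives
\[
\frac1b\sum_kH\big(\rho_k^<\,\big|\,b^2\bar\ell_k\br z^{-2}d^2z\big)\le\sum_k\iint_{|bt-k|\le\frac12,\ \br z\le1/\e}f\Big(\log\frac{\br z^2f}l+\log\frac{l_k}{b^2\bar\ell_k}\Big)d^2z\,dt .
\]
By \eqref{spline}, the second logarithm is at most $\log2$. By Lebesgue's differentiation theorem in $t$, its upper limit is nonpositive almost everywhere. Fatou's lemma, followed by $\theta\to0$, yields $\limsup H(\varrho^\C|\Lambda^\C)\le H(\varrho\,|\,\br z^{-2}\ell)$. This proves (iii).\qed

\section{Proof of Theorem \ref{thm2}:}\label{sec4}

In this section $b$ and $\phi$ are fixed, and constants may depend on them. Put $\Xi_n=\log\E\exp\Tr\phi(J_n)$. A perturbation of rank at most $2b$ changes $\Tr\phi$ by at most $2b\TV(\phi)$. So $|\Xi_{n+n'}-\Xi_n-\Xi_{n'}|\le2b\TV(\phi)$. Hence $\Xi_n/n$ converges, and it differs from its limit by at most $2b\TV(\phi)/n$. Since $M-J_n$ also has rank at most $2b$, it remains to show that the limit is $F_b(\phi)$. We may take $n=Lb$ with $L$ even.

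Let $\mathcal T$ be the group of lower triangular $b\times b$ matrices with positive diagonal. After conjugation by a diagonal matrix of signs, $J=J_n$ is block tridiagonal with blocks $B_1,\dots,B_{L-1}\in\mathcal T$ above the diagonal. We add two auxiliary blocks $B_0,B_L\in\mathcal T$ and put
\[
Z_n(\phi)=\int\exp\Big(\Tr\phi(J)-\frac b4\Tr J^2-\frac b2\Tr(B_0B_0^T+B_LB_L^T)\Big)dB_0\,dJ\,dB_L .
\]
Here and below, differentials denote Lebesgue measure in the free entries. Then $e^{\Xi_n}=Z_n(\phi)/Z_n(0)$, and Gaussian integration gives $\log Z_n(0)=n\zeta_b+O(1)$. So we have to prove
\begin{equation}\label{goal}
\lim\frac1n\log Z_n(\phi)=F_b(\phi)+\zeta_b .
\end{equation}

We use two changes of variables, which are proved in the Appendix. Let $P(z)=z^LI+\sum_{j<L}P_jz^j$ be a monic polynomial with real $b\times b$ coefficients, and let $dP=\prod dP_j$. Write $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$, and let $K_0(s)=\int_0^\infty e^{-s\cosh u}du$. The function $K_0$ is decreasing, and $K_0(s)=\log(1/s)+O(1)$ as $s\to0$.

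\begin{prop}\label{prop2}
We have
\begin{equation}\label{exact}
Z_n(\phi)=\int\prod_{i=1}^ne^{\phi(\lambda_i)-b\lambda_i^2/4}K_0(b\|R_i\|)\,\frac{dP\,dB}{|\Delta(\lambda)|}.
\end{equation}
The integral is over $B\in\mathcal T$ and over those $P$ for which $\det P$ has $n$ distinct real zeros $\lambda_i$, and $R_i$ is the residue of $T(z)=P(z)^{-1}B$ at $\lambda_i$. More precisely, the measure in \eqref{exact} is the image of the measure defining $Z_n(\phi)$ under the map given by
\[
B=B_0B_1\cdots B_L,\qquad T(z)=B_0\big[(z-J)^{-1}\big]_{1L}B_L,
\]
where $[\,\cdot\,]_{1L}$ is the upper right block. Under this map $\det P(z)=\det(z-J)$.
\end{prop}

For a matrix $X$, let $X_{[k]}$ be obtained by deleting the first $k$ rows and columns. Fix a real $b\times b$ matrix $\Gamma$ such that $\Gamma_{[0]},\dots,\Gamma_{[b-1]}$ are invertible, and put
\[
\CP=\Gamma P,\qquad Q_k=\det\CP_{[k]}/\det\Gamma\qquad(0\le k\le b).
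\]
The empty determinant is $1$. Then $Q_0=\det P$, and $Q_k$ has degree $n(1-k/b)$. By Jacobi's identity, $Q_k/Q_0$ is the upper left $k\times k$ minor of $\CP^{-1}$.

Call $P$ \emph{generic} if each $Q_k$ has simple zeros and has no common zero with $Q_{k+1}$. In that case, at a zero $w$ of $Q_k$,
\begin{equation}\label{res}
\Res_w\CP_{[k]}^{-1}=\frac{Q_{k+1}(w)}{Q_k'(w)}\,\xi_w\eta_w^T,
\end{equation}
where $\xi_w$ and $\eta_w$ are the right and left null vectors of $\CP_{[k]}(w)$ with first coordinate $1$. For $1\le k\le b-1$ and a zero $w$ of $Q_k$, write
\[
\CP_{[k-1]}=\begin{pmatrix}p&\mathbf r^T\\ \mathbf c&\CP_{[k]}\end{pmatrix},\qquad x_w=\Res_w\big(\CP_{[k]}^{-1}\mathbf c\big)_1,\qquad y_w=\Res_w\big(\mathbf r^T\CP_{[k]}^{-1}\big)_1 .
\]
The level $k$ is suppressed in the notation.

\begin{prop}\label{prop3}
Almost every $P$ is generic, and then
\begin{equation}\label{xy}
x_wy_w=-\frac{Q_{k-1}(w)Q_{k+1}(w)}{Q_k'(w)^2}.
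\end{equation}
The zeros of $Q_0,\dots,Q_{b-1}$ and the numbers $x_w$ parametrize the generic $P$ bijectively. Apart from genericity, the only constraints are that the sets of zeros are invariant under conjugation and that $x_{\bar w}=\overline{x_w}\neq0$. On the set where the zeros $\lambda_i$ of $Q_0$ are real,
\begin{equation}\label{GT}
\frac{dP}{|\Delta(\lambda)|}=\prod_id\lambda_i\ \prod_{k=1}^{b-1}\Bigg(\prod_{\substack{Q_k(w)=0\\ w\in\R}}\frac{dw\,dx_w}{|x_w|}\prod_{\substack{Q_k(w)=0\\ w\in\HH}}\frac{4\,d^2w\,d^2x_w}{|x_w|^2}\Bigg),
\end{equation}
where each set of zeros is unordered.
\end{prop}

\subsection{The lower bound in \eqref{goal}:}

Let $\Psi$ be a $b$-profile over $\mu$ with $\CS_b(\Psi)>-\infty$. We show that
\begin{equation}\label{lower}
\liminf\frac1n\log Z_n(\phi)\ge\int\Big(\phi-\frac b4x^2\Big)d\mu+\CS_b(\Psi)+\zeta_b .
\end{equation}

\noindent\textbf{Reduction to bounded densities.} By Lemma \ref{lem1} and \eqref{weight}, $\rho_k=f_k\tau$ with $f_k\log(f_k/\ell_k)\in L^1(\tau)$. Where $f_k\ge\ell_k^2$ we have $\log f_k\le2\log(f_k/\ell_k)$, and elsewhere $f_k\log_+f_k\le\ell_k^4$. Since $\ell_k\in L^4(\tau)$, it follows that $f_k\log_+f_k\in L^1(\tau)$. The inequality $fg\le4f\log_+f+4e^{g/4}$ then shows that $\sup_z\int_Eg(z,w)\rho_k(dw)\to0$ as $\tau(E)\to0$.

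Restrict each $\rho_k$ to $\{f_k\le A,\ |z|\le A\}$ and rescale it to its original mass. As $A\to\infty$, the functions $G\rho_k$ change by $o(1)$ uniformly, and so does $h_0=\int\log\br x\,d\rho_0$. For $k\ge1$ replace $h_k$ by $h_k-\delta k(k+1)$, which adds $2\delta$ to every $\ell_k$. For large $A$, the two changes together increase every $\ell_k$ by at least $\delta$. By dominated convergence, they lower the right side of \eqref{lower} by at most $C\delta+o(1)$. So we may assume that every $\rho_k$ has compact support and bounded density with respect to $\tau$, and that $\ell_k\ge\delta$ everywhere. Put $c_k=h_k-\int\log\br w\,d\rho_k$, so that $\Psi_k(z)=c_k+\int\log|z-w|\,\rho_k(dw)$.

\medskip\noindent\textbf{Choice of $B$.} Restrict \eqref{exact} to $B=ND$, where $N$ is unit lower triangular with entries in $[0,1]$, and $D=\operatorname{diag}(d_1,\dots,d_b)$ satisfies $d_1\cdots d_k\in[e^{nc_k},2e^{nc_k}]$ for all $k$. Since $dB=dN\prod_kd(d_1\cdots d_k)$, this set has volume $\exp(n\sum_{k\ge1}c_k)$. The substitution $P\mapsto NPN^{-1}$ preserves $dP$ and turns $T$ into $N\CP^{-1}$, where $\CP=D^{-1}P$. We use Proposition \ref{prop3} with $\Gamma=D^{-1}$. The leading coefficient of $Q_k$ is $d_1\cdots d_k$.

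\medskip\noindent\textbf{Choice of the zeros.} At level $k$, sample $\lfloor n\rho_k(\HH)\rfloor$ points from the normalized restriction of $\rho_k$ to $\HH$, and add their conjugates. Sample the remaining zeros from the normalized restriction to $\R$. As $L$ is even, none remain if $\rho_k(\R)=0$. All samples are independent.

With probability tending to one, all zeros are at mutual distance at least $n^{-3}$ and, uniformly in the zeros $w$ of $Q_k$ and in $j\ne k$,
\begin{equation}\label{LLN}
\frac1n\log|Q_k'(w)|=\Psi_k(w)+o(1),\qquad\frac1n\log|Q_j(w)|=\Psi_j(w)+o(1).
\end{equation}
The first claim follows from the boundedness of the densities. For \eqref{LLN}, condition on $w$. Apart from the term $\log|w-\bar w|=O(\log n)$, we have sums of independent variables with bounded fourth moments. A deviation of size $n^{-1/8}$ thus has probability $O(n^{-3/2})$, and a union bound applies. We restrict \eqref{exact} to such configurations.

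\medskip\noindent\textbf{Choice of the residues.} By \eqref{xy} and \eqref{LLN}, $|x_wy_w|=e^{-n(\ell_k(w)+o(1))}$. We restrict to $|x_w|\le1$ and $|y_w|\le1$. Then $\log|x_w|$ ranges over an interval of length $n(\ell_k(w)+o(1))$. Integration over $x_w$ in \eqref{GT} gives this length times $2\,dw$ for a real zero, and times $8\pi\,d^2w$ for a zero in $\HH$.

We next bound $R_i$. Since $\Gamma$ is diagonal, $\CP_{[k]}^{-1}\mathbf c$ vanishes at infinity, and so it equals $\sum_wx_w\xi_w/(z-w)$. At a zero $z$ of $Q_{k-1}$ the null vector is $\xi_z=(1,-\CP_{[k]}(z)^{-1}\mathbf c(z))$. Hence $|\xi_z|\le1+n^4\max_w|\xi_w|$. By downward induction on $k$, all the vectors $\xi$, and likewise all $\eta$, have norm at most $n^C$. Now \eqref{res} with $k=0$ and \eqref{LLN} give
\[
\|R_i\|\le e^{-n(\ell_0(\lambda_i)-o(1))},\qquad K_0(b\|R_i\|)\ge n(\ell_0(\lambda_i)-o(1)).
\]

Put $\mm_0'=dx$, and $\mm_k'=8\pi\mathbf 1_\HH d^2z+2\,dx$ for $k\ge1$. Since $\ell_k\ge\delta$, we have shown that, up to a total factor $e^{o(n)}$, each sampled zero of level $k$ carries at least the weight $n\ell_k\,\mm_k'(dw)$. We rewrite the integral as an expectation under the sampling law. A group of $ns+O(1)$ unordered points, sampled from a measure $\rho/s$, contributes
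\[
e^{ns+o(n)}\prod_w\frac{\ell_k(w)}{(d\rho/d\mm_k')(w)}
\]
by Stirling's formula. The law of large numbers therefore gives
\[
\liminf\frac1n\log Z_n(\phi)\ge\int\Big(\phi-\frac b4x^2\Big)d\mu+\sum_{k=1}^bc_k-\sum_{k=0}^{b-1}H(\rho_k^+\,|\,e\,\ell_k\mm_k').
\]
For $k\ge1$, replacing $\mm_k'$ by $\mm_k$ adds $\int\log\br w\,d\rho_k=h_k-c_k$ to the entropy. This proves \eqref{lower}.

\subsection{The upper bound in \eqref{goal}:}

Normalize the measure in \eqref{exact} to a probability measure, and let $O_1,O_2$ be Haar orthogonal $b\times b$ matrices, independent of each other and of $(P,B)$. We use the coordinates of Proposition \ref{prop3} for
\[
\CP=O_1T^{-1}O_2=\Gamma\cdot O_2^TPO_2,\qquad\Gamma=O_1B^{-1}O_2 .
\]
This is allowed because conjugation by $O_2$ preserves $dP$. Let $\Psi_k=n^{-1}\log|Q_k|$. It is a potential of mass $1-k/b$, and we define $h_k,\rho_k,\ell_k$ accordingly. Let $e^{nc_k}$ be the modulus of the leading coefficient of $Q_k$. This coefficient is the upper left $k\times k$ minor of $O_2^TBO_1^T$, and
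\begin{equation}\label{hc}
h_k-c_k=\int\log\br w\,d\rho_k\ge0 .
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lem}\label{lem2}
There is a constant $C_0$ such that the following hold with probability tending to one, for all $k$.
\begin{enumerate}[(i)]
\item $\|B\|,\|B^{-1}\|\le e^{C_0n}$ and $\|\wedge^kB\|\le e^{nc_k+\sqrt n}$.
\item $\int x^2d\rho_0$, $|h_k|$ and $|c_k|$ are at most $C_0$, and $\int(\ell_k)_-\,d\sigma\le C_0n^{-1/2}$.
\item $|x_w|,|y_w|\le n^2\br w^2$ for all zeros $w$ of $Q_1,\dots,Q_{b-1}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem3}
The integral of $\prod_{k=1}^b\|\wedge^kB\|^{-1}dB$ over $\{B\in\mathcal T:\|B\|,\|B^{-1}\|\le e^{C_0n}\}$ is at most $n^C$.
\end{lem}

\noindent\textbf{Integration over the residues and $B$.} At the cost of a factor $2$, we average \eqref{exact} over $O_1,O_2$ and restrict it to the event of Lemma \ref{lem2}. By (iii) and \eqref{xy}, at a zero $w$ of $Q_k$ with $k\ge1$ the variable $\log|x_w|$ lies in an interval of length
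\[
\CL_k(w)=\log_+\frac{n^4\br w^4|Q_k'(w)|^2}{|Q_{k-1}(w)Q_{k+1}(w)|}.
\]
Since $\|R_i\|\ge|Q_1(\lambda_i)/Q_0'(\lambda_i)|$, we also have $K_0(b\|R_i\|)\le\CL_0(\lambda_i)$, where $\CL_0=C+\log_+|Q_0'/Q_1|$. These bounds depend only on the zeros and on $c=(c_1,\dots,c_b)$.

By (i) we may insert the factor $e^{b\sqrt n}\prod_ke^{nc_k}/\|\wedge^kB\|\ge1$, and then integrate over $B$ by Lemma \ref{lem3}. By \eqref{hc}, the factor $e^{nc_k}$ equals $e^{nh_k}$ times the product of $\br w^{-1}$ over all zeros of $Q_k$. This product turns $\mm_k'$ into $\mm_k$. Fix $\delta\in(0,1)$ and define the finite measures
\[
\nu_0=e^{\phi-bx^2/4}dx,\qquad\nu_k=\br z^{-\delta}\mm_k\quad(k\ge1).
\]
Replacing $\mm_k$ by $\nu_k$ costs at most $e^{2C_0\delta n}$, by (ii) and \eqref{hc}. Let $W_k$ be the set of zeros of $Q_k$ in $\HH\cup\R$. We obtain
\begin{equation}\label{gas}
Z_n(\phi)\le e^{C\delta n+o(n)}\sup_c\int_{\Omega_c}e^{n\sum_{k\ge1}h_k}\prod_{k=0}^{b-1}\prod_{w\in W_k}\CL_k(w)\,\nu_k(dw),
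\end{equation}
where $\Omega_c$ is the set of unordered configurations that satisfy (ii), and $C$ does not depend on $\delta$.

At a zero $w$ of $Q_k$ we have
\[
\frac1n\log|Q_k'(w)|=h_k+\Big(1-\frac kb-\frac2n\Big)\log\br w-\frac1n\sum_{w'\ne w}g(w,w'),
\]
where the sum is over the other zeros of $Q_k$. The last term, without its sign, is at least $G_A\rho_k(w)-A/n$. Let $\ell_k^A$ be defined like $\ell_k$, with $G_A$ in place of $G$ in \eqref{sph}. For every fixed $A$ we get, uniformly,
\begin{equation}\label{Lbound}
\frac{\CL_k(w)}n\le(\ell_k^A(w))_++u_k(w)+o(1),\qquad u_k=(G-G_A)(\rho_{k-1}+\rho_{k+1})\ge0,
\end{equation}
with $\rho_{-1}=0$. Note that $u_k$ does not depend on $W_k$. The density of $\nu_k$ with respect to $\tau$ lies in $L^p(\tau)$ for some $p>1$. By H\"older's inequality, \eqref{trunc} therefore also holds in $L^2(\nu_k)$.

\medskip\noindent\textbf{Localization.} Let $\mathbb X$ be the disjoint union of a closed half-plane and a line. We place the non-real zeros and the planar part of $\nu_k$ in the first component, and the real zeros and the linear part of $\nu_k$ in the second. A \emph{state} consists of numbers $h_1,\dots,h_b$ and measures $\rho_0^+,\dots,\rho_{b-1}^+$ on $\mathbb X$, with $\rho_0^+$ carried by the line. We recover $\rho_k$ by adding the mirror image of the first component, we require its mass to be $1-k/b$, and we put $h_0=\int\log\br x\,d\rho_0$.

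The states with $|h_k|\le C_0$, $\int x^2d\rho_0\le C_0$ and $\int\log\br w\,d\rho_k\le2C_0$ form a compact set $\CK$. On $\CK$ the functions $h_0$ and $\int(\ell_k)_-d\sigma$ are continuous. Let $\CK_+$ be the compact subset on which all $\ell_k\ge0$. For large $n$, the states of all configurations in $\bigcup_c\Omega_c$ lie in any prescribed neighbourhood of $\CK_+$.

Fix a number $E>F_b(\phi)+\zeta_b$. We claim that every state in $\CK_+$ has a neighbourhood that contributes at most $e^{nE}$ to the integral in \eqref{gas}, for large $n$ and all $c$. A finite cover then gives $\limsup n^{-1}\log Z_n(\phi)\le E+C\delta$, which is the upper bound.

We mark the quantities of the given state with a hat. If some $\hat\rho_k^+$ charges the boundary of the half-plane component, then $H(\hat\rho_k^+\,|\,e\,\hat\ell_k\nu_k)=+\infty$. Otherwise the state is a $b$-profile, and we use $\nu_k\le\mm_k$ for $k\ge1$. In both cases
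\[
\sum_{k\ge1}\hat h_k-\sum_{k<b}H(\hat\rho_k^+\,|\,e\,\hat\ell_k\nu_k)\le F_b(\phi)+\zeta_b .
\]
By \eqref{DV}, there are bounded continuous functions $f_k$ on $\mathbb X$ with
\begin{equation}\label{dual}
\sum_{k\ge1}\hat h_k+\sum_{k<b}\Big(\int\hat\ell_ke^{f_k}d\nu_k-\int f_k\,d\hat\rho_k^+\Big)<E .
\end{equation}
Given $\e>0$ and $A$, choose the neighbourhood so that, on it,
\[
h_k\le\hat h_k+\e,\qquad\int f_k\,d\rho_k^+\ge\int f_k\,d\hat\rho_k^+-\e,\qquad\|\ell_k^A-\hat\ell_k^A\|_\infty\le\e .
\]
Put $v_k=(\hat\ell_k^A)_++2\e$. By \eqref{Lbound}, for large $n$ the contribution of the neighbourhood is at most
\[
\exp\Big(n\Big[\sum_{k\ge1}\hat h_k+\sum_{k<b}\Big(\int v_ke^{f_k}d\nu_k-\int f_k\,d\hat\rho_k^+\Big)+2b\e\Big]\Big)\,
\E\Big[\prod_k\mathbf 1_{\{\#W_k\le n\}}\prod_{w\in W_k}\Big(1+\frac{u_k(w)}{v_k(w)}\Big)\Big],
\]
where now the $W_k$ are independent Poisson processes with intensities $nv_ke^{f_k}\nu_k$.

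Separate the even and odd levels by the Cauchy--Schwarz inequality. Given the levels of one parity, the functions $u_k$ of the other parity are fixed. For these $k$, the conditional expectation is
\[
\E\prod_{w\in W_k}\Big(1+\frac{u_k}{v_k}\Big)^2=\exp\Big(n\int\Big(2u_k+\frac{u_k^2}{v_k}\Big)e^{f_k}d\nu_k\Big).
\]
If the neighbouring levels have at most $n$ points, this is at most $e^{\e n}$ once $A$ is large, by \eqref{trunc} in $L^2(\nu_k)$. Also $v_k\to\hat\ell_k+2\e$ in $L^1(\nu_k)$ as $A\to\infty$. Choosing first $\e$ small and then $A$ large, we deduce the claim from \eqref{dual}. This completes the proof of \eqref{goal} and of Theorem \ref{thm2}.\qed

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop2}:]
Let $V$ be the $n\times b$ matrix with first block $B_0^T$, and let $U$ be the $n\times b$ matrix with last block $B_L$, all other blocks being zero. Let $\psi_i$ be orthonormal eigenvectors of $J$, and put $v_i=V^T\psi_i$ and $u_i=U^T\psi_i$. Then
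\[
T(z)=\sum_i\frac{v_iu_i^T}{z-\lambda_i}=z^{-L}B+O(z^{-L-1}).
\]
Let $a_1,\dots,a_n$ be the diagonal entries of $B_0,\dots,B_{L-1}$, in this order. The Krylov matrix $\mathsf K=(V,JV,\dots,J^{L-1}V)$ is upper triangular, with diagonal blocks $(B_0\cdots B_k)^T$. Hence
\begin{equation}\label{krylov}
|\det\mathsf K|^b=\prod_{k=0}^{L-1}\prod_{r=1}^ba_{kb+r}^{\,n-kb}=\prod_{j=1}^na_j^{n-j}\ \prod_{r=1}^b(B_0\cdots B_{L-1})_{rr}^{\,r}.
\end{equation}

\noindent\textbf{Step 1.} The group $O(n)$ acts on pairs consisting of a symmetric $n\times n$ matrix and an $n\times b$ matrix. By the Gram--Schmidt process, each orbit with invertible Krylov matrix contains exactly one pair $(J,V)$ of the above form. It is reached by successive rotations, the $j$th of which turns a vector of $\R^{n-j+1}$ into $a_j$ times the first basis vector. Polar coordinates show that the image of Lebesgue measure on the orbit space is $\Omega_n\prod a_j^{n-j}dB_0\,dJ$, where $\Omega_n=\prod_{j=1}^n|S^{j-1}|$ is the volume of $O(n)$. Computing the same image by Weyl's integration formula, we get
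\begin{equation}\label{weyl}
\prod_ja_j^{n-j}\,dB_0\,dJ=|\Delta(\lambda)|\prod_id\lambda_i\,dv_i ,
\end{equation}
where $\lambda_1<\dots<\lambda_n$ and each $v_i\in\R^b$ is taken up to sign.

\medskip\noindent\textbf{Step 2.} In the eigenbasis, $\mathsf K$ has the rows $(v_i^T,\lambda_iv_i^T,\dots,\lambda_i^{L-1}v_i^T)$. So there is a unique monic $P$ of degree $L$ with $P(\lambda_i)v_i=0$ for all $i$. It satisfies $\det P=\chi$, where $\chi(z)=\prod(z-\lambda_i)$. The function $PT$ has no poles and tends to $B$, so $T=P^{-1}B$.

Conversely, suppose that $\det P$ has $n$ distinct real zeros. Then the null vectors $v_i$ are determined up to scale. The above rows are independent, because they are eigenvectors of the companion matrix of $P$. Thus $(\lambda_i,\pm v_i)_i\mapsto(P,\theta)$, with $\theta_i=\log|v_i|\in\R$, is a bijection.

Differentiation gives
\[
\delta P(\lambda_i)v_i=-P'(\lambda_i)v_i\,\delta\lambda_i-P(\lambda_i)\,\delta v_i .
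\]
The map $\delta P\mapsto(\delta P(\lambda_i)v_i)_i$ acts by the Krylov matrix on each row of $\delta P$, so its determinant is $\pm(\det\mathsf K)^b$. As a function of $\delta\lambda_i$ and $\delta v_i\perp v_i$, the right side has determinant $\pm|v_i|\chi'(\lambda_i)$. The radial part of $dv_i$ is $|v_i|\,d\theta_i$, and $\prod|\chi'(\lambda_i)|=\Delta(\lambda)^2$. Therefore
\begin{equation}\label{jacP}
|\det\mathsf K|^b\,dP\,d\theta=\Delta(\lambda)^2\prod_id\lambda_i\,dv_i .
\end{equation}

\noindent\textbf{Step 3.} For fixed $B_0$ and $J$, the linear map $B_L\mapsto B$ has determinant $\prod_r(B_0\cdots B_{L-1})_{rr}^{\,r}$. Together with \eqref{krylov}, \eqref{weyl} and \eqref{jacP}, this gives
\[
dB_0\,dJ\,dB_L=\frac{dP\,dB\,d\theta}{|\Delta(\lambda)|}.
\]
Finally, $\Tr(B_0B_0^T+B_LB_L^T)=\sum_i(|v_i|^2+|u_i|^2)$ and $|v_i||u_i|=\|R_i\|$. The integral over $\theta_i$ is
\[
\int_\R\exp\Big(-\frac b2\big(e^{2\theta}+\|R_i\|^2e^{-2\theta}\big)\Big)d\theta=K_0(b\|R_i\|).\qedhere
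\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}:]
By \eqref{res}, $\Res_w\CP_{[k]}^{-1}\mathbf c=x_w\xi_w$. Put $t_w=\mathbf r(w)^T\xi_w$, so that $y_w=t_wQ_{k+1}(w)/Q_k'(w)$. The Schur complement formula reads
\begin{equation}\label{schur}
\frac{Q_{k-1}}{Q_k}=p-\mathbf r^T\CP_{[k]}^{-1}\mathbf c=\tilde p(z)-\sum_w\frac{x_wt_w}{z-w}
\end{equation}
with a polynomial $\tilde p$. Taking residues proves \eqref{xy}.

Write $\Gamma=UN$, with $U$ upper triangular and $N$ unit lower triangular. Then $\CP=U(NPN^{-1})N$. Multiplication by $U$ on the left and by $N$ on the right does not move the zeros of $\det\CP_{[k]}$. By Cramer's rule, it changes $(\CP_{[k]}^{-1}\mathbf c)_1$ only by an additive constant. Conjugation by $N$ preserves $dP$. So we may assume that $\Gamma=I$.

We add one row and one column at a time. Fix a generic $P_{[k]}$. The vectors $\mathbf r,\mathbf c$ have degree less than $L$, and $p$ is monic of degree $L$. All the maps below are holomorphic and commute with conjugation. We may therefore compute with complex Jacobians, if a conjugate pair of coordinates $\zeta,\bar\zeta$ is given the measure $|d\zeta\wedge d\bar\zeta|=2\,d^2\zeta$.

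The sum $\sum_wx_wt_w$ is the coefficient of $z^{-1}$ in the expansion of $\mathbf r^TP_{[k]}^{-1}\mathbf c$ at infinity. Since $P_{[k]}^{-1}=z^{-L}I+O(z^{-L-1})$, this bilinear form in the coefficients of $\mathbf r$ and $\mathbf c$ has a block antitriangular matrix, with identity blocks on the antidiagonal. Hence the linear maps $\mathbf c\mapsto(x_w)$ and $\mathbf r\mapsto(t_w)$ are bijective, and the product of their determinants is $\pm1$. For fixed $\mathbf r$ and $\mathbf c$, the map $p\mapsto\tilde p$ is a translation by a polynomial of degree at most $L-2$. With $s_w=x_wt_w$, we get, up to sign,
\[
dp\,d\mathbf r\,d\mathbf c=d\tilde p\prod_w\frac{ds_w\,dx_w}{x_w}.
\]

By \eqref{schur}, $\tilde p$ is the quotient of $Q_{k-1}$ by $Q_k$, and the remainder takes the value $-s_wQ_k'(w)$ at $w$. So $(\tilde p,s)\mapsto Q_{k-1}$ is a bijection onto the monic polynomials of the right degree. Its Jacobian is $\pm\Delta_k^{-1}\prod_wQ_k'(w)=\pm\Delta_k$, where $\Delta_k$ is the Vandermonde determinant of the zeros of $Q_k$. The polynomials $Q_{k-1}$ and $Q_k$ are coprime exactly when all $s_w\ne0$. By induction, this proves genericity almost everywhere, bijectivity, and
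\[
dP=dQ_0\prod_{k=1}^{b-1}\Big(\frac{dQ_k}{|\Delta_k|}\,\Big|\bigwedge_w\frac{dx_w}{x_w}\Big|\Big).
\]
Since $dQ_k=|\Delta_k|\,|\bigwedge_w dw|$ for every $k\ge0$, this is \eqref{GT}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem1}:]
The function $\gamma(t,z)=\Psi(0,z)-\Psi(t,z)$ is nonnegative and convex in $t$, and it vanishes at $t=0$. Also $h(0)-h(t)\le\CD/(1-t)$. For $r>1$, let $\bar\gamma(t,r)$ be the mean of $\gamma$ over $|z|=e^r$, and put $m(t,r)=\int\min(r,\log_+|w|)\,\rho(t)(dw)$. The mean of $\log|z-w|$ over this circle is $\max(r,\log|w|)$. Therefore
\[
\big|\bar\gamma(t,r)-\big(h(0)-h(t)+tr+m(t,r)-m(0,r)\big)\big|\le1 .
\]
We have $m(t,r)\le(1-t)r$ and $m(0,r)\le h(0)$. For $t\le s$, convexity gives $\bar\gamma(t,r)\le\frac ts\bar\gamma(s,r)$, and so
\begin{equation}\label{tail}
m(t,r)\le\frac ts\big(h(0)-h(s)+r+1\big)-tr+h(0)+1\le2h(0)-h(s)+(1-s)r+2 .
\end{equation}
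Take $s=1-r^{-1/2}$. Then $m(t,r)\le3\Theta\sqrt r$ for $t\le s$, and for $t>s$ this bound is trivial. Hence $\rho(t)(|w|\ge e^r)\le3\Theta r^{-1/2}$, which implies the first estimate. For a $b$-profile we may take $s=1$ in \eqref{tail} and let $r\to\infty$. This shows that $\int\vartheta\,d\rho_k<\infty$.

Next, $\gamma(t,z)\ge\int(t-s)_+\ell(ds,z)$. Integrating in $t$ and using \eqref{sph}, we get
\[
\frac12\int(1-s)^2\ell(ds,z)\le\int_0^1\gamma(t,z)\,dt\le\CD+\log\br z+\int_0^1G\rho(t)(z)\,dt .
\]
We have $g(z,w)\le\log\br z+\log(1+\br z/|z-w|)$. By scaling, the integral of $g(\cdot,w)$ over $\{2^j\le\br z<2^{j+1}\}$ against $\br z^{-2}d^2z$ or $\br x^{-1}dx$ is at most $C(1+j)$, uniformly in $w$. Multiplying by $\vartheta^{-3}$ and summing over $j\ge0$ gives the two remaining estimates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}:]
By Proposition \ref{prop2} we may work with $(B_0,J,B_L)$. Its law has density at most $e^{2n\|\phi\|_\infty}$ with respect to the law for $\phi=0$. Under the latter, $\E\exp(\frac b8\Tr J^2)\le e^{Cn}$, and the $B_j$ are independent and identically distributed. As $\|B_j^{-1}\|\le\|B_j\|^{b-1}/\det B_j$, both $\|B_j\|$ and $\|B_j^{-1}\|$ have a finite moment of some positive order. Markov's inequality gives $\Tr J^2\le Cn$ and $\|B^{\pm1}\|\le e^{Cn}$ with probability tending to one. The laws of $B_0$ and $B_L$ depend on neither $\phi$ nor $n$. So we may also assume that $\|B_0\|,\|B_L\|\le n$, which implies $\|T(z)\|\le n^2/|\Im z|$.

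\medskip\noindent\textbf{Proof of (i) and (ii):} Let $X$ be a fixed invertible complex $b\times b$ matrix, and let $D_k$ be the upper left $k\times k$ minor of $O_2^TXO_1^T$. Then $|D_k|\le\|\wedge^kX\|$, and we claim that
\begin{equation}\label{minor}
\E\log\big(\|\wedge^kX\|/|D_k|\big)\le C .
\end{equation}
The exterior product of $k$ columns of a Haar matrix is distributed as the normalized exterior product of $k$ independent standard Gaussian vectors. Up to two normalizing factors with integrable logarithms, $D_k$ is thus a multilinear form in $2k$ such vectors. One of its coefficients has modulus at least $\|\wedge^kX\|/C$. For a standard Gaussian vector $\mathbf g$ and $\mathbf a\in\C^b$ we have $\E\log|\mathbf a^T\mathbf g|\ge\log\max_i|a_i|-C$. Applying this $2k$ times proves \eqref{minor}.

With $X=B$, Markov's inequality completes the proof of (i), and it follows that $c_k\ge-C$. Put $\Psi_k^*=n^{-1}\log(|Q_0|\,\|\wedge^kT\|)\ge\Psi_k$. With $X=T(z)$ we get $\int(\Psi_k^*-\Psi_k)d\sigma\le n^{-1/2}$ with probability tending to one. The sequence $\Psi_k^*(z)$ is concave in $k$, because $\|\wedge^kT\|$ is the product of the $k$ largest singular values. Hence
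\[
\ell_k\ge-2(\Psi_k^*-\Psi_k)\quad(k\ge1),\qquad\ell_0\ge-\frac1n\log\frac{n^2}{|\Im z|}.
\]
This bounds $\int(\ell_k)_-d\sigma$. Integrating \eqref{defl} against $\sigma$ then gives $h_k\le h_0+o(1)\le C$. With \eqref{hc}, this proves (ii).

\medskip\noindent\textbf{Proof of (iii):} Multiply $O_2$ on the right by the rotation through an angle $\alpha$ in the coordinates $k,k+1$. This preserves the joint law. Put $X_k=(\CP_{[k]}^{-1}\mathbf c)_1$, which is a rational function of degree at most $n$. By Cramer's rule, with a suitable orientation, $\det\CP_{[k]}$ becomes
\[
A_\alpha=(\cos\alpha+X_k\sin\alpha)\det\CP_{[k]},
\]
and $X_k$ becomes $\partial_\alpha A_\alpha/A_\alpha$. A simple zero $w$ of $A_\alpha$ therefore moves with velocity $dw/d\alpha=-x_w$. As $\alpha$ runs over $[0,\pi)$, the zeros trace the curve $\mathcal C=X_k^{-1}(\R\cup\{\infty\})$ once. So $\int_0^\pi\sum_w|x_w|\br w^{-2}d\alpha$ is the length of $\mathcal C$ in the spherical metric $|dz|/\br z^2$.

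We bound this length as in \cite{EH}. Almost every great circle meets $\mathcal C$ in at most $2n$ points, since on it the condition $\Im X_k=0$ is a polynomial equation of degree at most $2n$. By Crofton's formula the length is at most $\pi n$. Thus $\E\sum_w|x_w|\br w^{-2}\le n$, and Markov's inequality gives the bound on $x_w$. The bound on $y_w$ follows in the same way by rotating $O_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem3}:]
This is a version of Harish-Chandra's estimate for the basic spherical function. We give a direct proof by induction on the size of $B$. Divide the domain into $O(n^b)$ pieces, on each of which $\|\wedge^kB\|\in[s_k/2,s_k]$ for all $k$, with fixed numbers $s_k$.

Let $B'$ be the upper left block of $B$ of size $b-1$. It also satisfies $\|B'^{\pm1}\|\le e^{C_0n}$. By orthogonal changes of the first $b-1$ rows and columns, make $B'$ diagonal with decreasing positive entries. Let $(r_1,\dots,r_b)$ be the resulting last row of $B$. The minor with rows $1,\dots,k-1,b$ and columns $1,\dots,k$ equals $r_k\|\wedge^{k-1}B'\|$. So for fixed $B'$, the last row lies in a set of volume at most $2^b\prod_ks_k/\prod_{k<b}\|\wedge^kB'\|$. The integral for size $b$ is therefore at most $Cn^b$ times the integral for size $b-1$.
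\end{proof}

\section{A check at the semicircle law}

By \cite{MPK} and concentration \cite{GZ}, the function $I$ vanishes exactly at the semicircle law on $[-2\sqrt2,2\sqrt2]$. This law has second moment $2$, so Theorem \ref{thm1} implies that the supremum of $\CS$ over its profiles is $\frac12$. We sketch a computation that checks the constant in \eqref{defS} against this value. It is not used in any proof.

For $y>0$ put $s=2\sinh y/y$ and $a(y)=\coth y-1/y$. Let $E_y$ be the ellipse with horizontal and vertical semi-axes $(s\pm2)/\sqrt s$, whose foci are $\pm2\sqrt2$. Let $V_y$ be the logarithmic potential of the uniform probability measure on $E_y$, and consider
\[
\Psi(t,z)=\inf_{y>0}\{V_y(z)-ty/2\}.
\]
Define $r$ by $z\in r\,\partial E_y$. The infimum is attained where $t=a(y)(1-r^2)$, and differentiation gives
\[
\frac{\Delta_z\Psi}{-\partial_t^2\Psi}=\frac{2(1-r^2)}{y\sinh y}.
\]
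Changing variables from $t$ to $y$ and integrating over each ellipse, we find
\[
\CS(\Psi)=\frac14+\frac12\int_0^\infty\big(\log(2\sinh y)-y\,a(y)\big)a'(y)\,dy
=\frac14+\frac12\Big(1-\int_0^\infty\frac{y\coth y-1}{\sinh^2y}\,dy\Big)=\frac12 .
\]

\begin{thebibliography}{99}

\bibitem{BG} G.~Ben Arous and A.~Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108:517--542, 1997.

\bibitem{BV} A.~Bloemendal and B.~Vir\'ag. Limits of spiked random matrices II. \emph{Ann. Probab.}, 44:2726--2769, 2016.

\bibitem{CMI} G.~Casati, L.~Molinari, and F.~Izrailev. Scaling properties of band random matrices. \emph{Phys. Rev. Lett.}, 64:1851--1854, 1990.

\bibitem{DLNT} P.~Deift, L.~C. Li, T.~Nanda, and C.~Tomei. The Toda flow on a generic orbit is integrable. \emph{Comm. Pure Appl. Math.}, 39:183--232, 1986.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

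\bibitem{DE} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem{EH} A.~Eremenko and W.~Hayman. On the length of lemniscates. \emph{Michigan Math. J.}, 46:409--415, 1999.

\bibitem{FM} Y.~V. Fyodorov and A.~D. Mirlin. Scaling properties of localization in random band matrices: a $\sigma$-model approach. \emph{Phys. Rev. Lett.}, 67:2405--2409, 1991.

\bibitem{GKLO} A.~Gerasimov, S.~Kharchev, D.~Lebedev, and S.~Oblezin. On a class of representations of the Yangian and moduli space of monopoles. \emph{Comm. Math. Phys.}, 260:511--525, 2005.

\bibitem{GGKL} T.~Grava, A.~Guionnet, K.~K. Kozlowski, and A.~Little. Large deviations of the periodic Toda chain. arXiv:2604.00635, 2026.

\bibitem{G} A.~Guionnet. Large deviations upper bounds and central limit theorems for non-commutative functionals of Gaussian large random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:341--384, 2002.

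\bibitem{GM} A.~Guionnet and R.~Memin. Large deviations for Gibbs ensembles of the classical Toda chain. arXiv:2103.04858, 2021.

\bibitem{GZ} A.~Guionnet and O.~Zeitouni. Concentration of the spectral measure for large matrices. \emph{Electron. Comm. Probab.}, 5:119--136, 2000.

\bibitem{JSS} I.~Jana, K.~Saha, and A.~Soshnikov. Fluctuations of linear eigenvalue statistics of random band matrices. arXiv:1412.2445, 2014.

\bibitem{LS} L.~Li and A.~Soshnikov. Central limit theorem for linear statistics of eigenvalues of band random matrices. arXiv:1304.6744, 2013.

\bibitem{MPK} S.~A. Molchanov, L.~A. Pastur, and A.~M. Khorunzhii. Limiting eigenvalue distribution for band random matrices. \emph{Theoret. and Math. Phys.}, 90:108--118, 1992.

\bibitem{RV} B.~Rider and B.~Valk\'o. Solvable families of random block tridiagonal matrices. \emph{SIGMA}, 22:049, 2026. arXiv:2412.04579.

\bibitem{Sh} M.~Shcherbina. On fluctuations of eigenvalues of random band matrices. arXiv:1504.05762, 2015.

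\bibitem{Sp} H.~Spohn. Generalized Gibbs ensembles of the classical Toda chain. arXiv:1902.07751, 2019.

\bibitem{W} E.~P. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. \emph{Ann. of Math.}, 62:548--564, 1955.

\end{thebibliography}

\end{document}
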